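# A Short Proof of Linear Convergence for Sharpness-aware Minimization under Overparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM), in its unnormalized stochastic form, converges linearly on smooth interpolating objectives that satisfy the Polyak–Łojasiewicz condition. This theorem is due to Shin, Lee, Andriushchenko and Lee. Their proof estimates the direction and the length of the SAM gradient in two lemmas, and then has to verify the sign of a coefficient that arises when the two are combined. We give a proof that needs neither lemma nor the sign verification. The progress of a step is controlled by a single residual, and one triangle inequality compares the residual of SAM with that of SGD. This recovers the theorem, with its exact constants, for every batch size. It also enlarges the admissible perturbation radius by roughly the square root of the condition number, and an example shows that the new threshold is sharp.

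## 1 Introduction

When a model can fit all of its training data, the noise in a stochastic gradient shrinks together with the loss. Stochastic gradient descent (SGD) with a constant step size can then converge linearly, even without convexity (Bassily et al., 2018; Vaswani et al., 2019).

SAM (Foret et al., 2021) evaluates its gradient after a short ascent step, which biases the update. Shin et al. (2023) proved that the linear rate survives this bias. Their main convergence result, Theorem 6.6 together with its mini-batch form Theorem H.3, is the subject of this paper.

Their argument, however, accounts for the ascent step twice: once in the linear term of the smoothness bound and once in the quadratic term. If the two terms are first merged into a square, the ascent step appears in only one place, where the definition of smoothness bounds it directly.

The results are organized as follows.

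- **Section 3.** We identify the one quantity that needs to be estimated, and explain which parts of the earlier proof it replaces.
- **Section 4.** We state a convergence bound that contains the theorem of Shin et al., and show that its condition on the radius cannot be relaxed by any constant factor.
- **Overall.** Linear convergence of SAM follows from the usual second-moment bound for SGD, a triangle inequality and one line of scalar algebra. The complete proof is in Appendix A.

## 2 Background

We minimize an average of losses $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. At step $t$, a batch $I_t$ of $B$ indices is drawn uniformly, with or without replacement, and independently of the past. Given a step size $\eta\ge0$ and a radius $\rho\ge0$, unnormalized mini-batch SAM performs

$$
x_{t+1}=x_t-\eta\,g_t\big(x_t+\rho\,g_t(x_t)\big),\qquad g_t=\frac1B\sum_{i\in I_t}\nabla f_i. \tag{1}
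$$

The case $B=1$ is called stochastic SAM, and $\rho=0$ gives SGD.

Andriushchenko and Flammarion (2022) obtained sublinear rates for this method under bounded variance, and Shin et al. (2023) obtained the linear rate under interpolation. Several linear rates have appeared since. Oikonomou and Loizou (2025) allow more general noise and sampling, but in the single-sample interpolation setting their theorem covers a smaller range of radii than that of Shin et al. Zhou et al. (2025) draw independent batches for the ascent and the descent, and Oikonomou and Loizou (2026) assume convex losses. The general theory of biased SGD in Demidovich et al. (2023) takes an alignment bound and a second-moment bound as hypotheses, so both must still be proved before it applies to SAM.

Three known ideas enter our proof. First, unnormalized SAM is a gradient method with relative error. Khanh et al. (2024) use this view in the deterministic case, as do Adly and Le (2026), whose Lemma 1 is the closest precedent for our argument. Second, a suitably shrunken unbiased estimator is contractive in mean square, a familiar device in gradient compression (Condat et al., 2022; Beznosikov et al., 2023). Third, interpolation and the Polyak–Łojasiewicz condition (Karimi et al., 2016) bound the stochastic gradient by the full gradient (Bassily et al., 2018; Vaswani et al., 2019). Our contribution is to combine them for (1). Everything we use from them is proved below.

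## 3 Key observation: SAM adds one term to the residual of SGD

Let $\varphi$ have an $L$-Lipschitz gradient. Integrating the gradient along a segment gives $\varphi(x+u)\le\varphi(x)+\langle\nabla\varphi(x),u\rangle+\frac L2\|u\|^2$. With $u=-v/L$, this reads

$$
\varphi\Big(x-\frac vL\Big)\le\varphi(x)-\frac{\|\nabla\varphi(x)\|^2-\|\nabla\varphi(x)-v\|^2}{2L}. \tag{2}
$$

A step therefore makes progress whenever the *residual* $\nabla\varphi(x)-v$ is shorter than the gradient.

Suppose that $\nabla f$ is $\lambda$-Lipschitz and each $\nabla f_i$ is $\beta$-Lipschitz. Let $G$, $g$ and $h$ be the full, mini-batch and SAM gradients at the current point, and write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The vectors $g$ and $h$ are values of the same $\beta$-Lipschitz map at points a distance $\rho\|g\|$ apart. Hence

$$
\underbrace{\|G-\lambda\eta h\|_{L^2}}_{\text{residual of SAM}}\ \le\ \underbrace{\|G-\lambda\eta g\|_{L^2}}_{\text{residual of SGD}}+\lambda\eta\beta\rho\,\|g\|_{L^2}. \tag{3}
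$$

*This is the only estimate on SAM that we need.* It takes the place of both the alignment lemma and the norm lemma of Shin et al. (Lemmas H.1 and H.2). Moreover, both terms on the right are bounded by multiples of $\|G\|$. We therefore never have to balance a multiple of $\|\nabla f\|^2$ against a multiple of $f$. In the earlier proof, that balance creates the side condition $\tau_2\ge0$, which is checked by substituting the step size, solving for $\rho$ and minimizing over $B$.

It matters that the step size stays inside the residual. The deterministic estimate of Adly and Le uses $\|G-h\|$, but sampling noise alone can make this larger than $\|G\|$. In (3), the noise is damped by the factor $\lambda\eta$.

## 4 Convergence of SAM with overparameterization

We work under the assumptions of Shin et al., with constants $\alpha,\beta,\lambda>0$.

- **(A1)** (Smoothness of the losses) Each $\nabla f_i$ is $\beta$-Lipschitz.
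- **(A2)** (Smoothness of the objective) $\nabla f$ is $\lambda$-Lipschitz.
- **(A3)** (Polyak–Łojasiewicz) $\|\nabla f(x)\|^2\ge\alpha f(x)$ for all $x$.
- **(A4)** (Interpolation) The losses $f_i$ are nonnegative and vanish at a common point $x^\star$.

Shin et al. use the averaging convention for $f$ and the nonnegativity of the losses implicitly in their proof. Section 5 shows that nonnegativity cannot be omitted.

### 4.1 One residual bound gives the linear rate

**Theorem 4.1.** *Assume (A1)–(A4), let $x_t$ follow (1), and put $\kappa_B=\frac1B\big(\frac{B-1}{2}+\frac\beta\alpha\big)$.*

*(a) If $\delta:=1-\beta\rho\sqrt{2\kappa_B}-\lambda\eta\kappa_B$ is nonnegative, then for all $t\ge0$,*

$$
\mathbb E f(x_t)\le(1-\alpha\eta\delta)^t f(x_0).
$$

*(b) (Shin et al., 2023) In particular, if $\rho\le\frac{1}{(\beta/\alpha+1/2)\beta}$, then the step size $\eta_B^\star=\frac{1-(\kappa_B+1/2)\beta\rho}{2\lambda\kappa_B(\beta\rho+1)^2}$ gives*

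$$
\mathbb E f(x_t)\le\Big(1-\frac{\alpha\eta_B^\star}{2}\Big(1-\Big(\kappa_B+\frac12\Big)\beta\rho\Big)\Big)^t f(x_0).
$$

The proof is in Appendix A.

Part (b) is Theorem H.3 of Shin et al. For $B=1$ we have $\kappa_1=\beta/\alpha$, and it becomes their Theorem 6.6:

$$
\eta^\star=\frac{\alpha-(\beta+\alpha/2)\beta\rho}{2\lambda\beta(\beta\rho+1)^2},\qquad
\mathbb E f(x_t)\le\Big(1-\frac{\alpha-(\beta+\alpha/2)\beta\rho}{2}\,\eta^\star\Big)^t f(x_0).
$$

Part (a) is stronger. The ascent step costs only the term $\beta\rho\sqrt{2\kappa_B}$, and the factor $(\beta\rho+1)^2$ in the step size is unnecessary. For $B=1$, a sufficiently small positive step size gives a linear rate whenever

$$
\beta\rho<\sqrt{\frac{\alpha}{2\beta}},\qquad\text{whereas (b) requires}\qquad\beta\rho<\frac{\alpha}{\beta+\alpha/2}.
$$

### 4.2 The threshold on the radius is sharp

The triangle inequality might seem too crude to locate the right threshold. The next result shows that it does so, including the constant.

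**Theorem 4.2.** *For every $c>1$, there are two losses on $\mathbb R$ satisfying (A1)–(A4) and a point $x_0$ such that stochastic SAM with $\beta\rho=c\sqrt{\alpha/(2\beta)}$ has*

$$
\mathbb E f(x_1)>f(x_0)\qquad\text{for every }\eta>0.
$$

The construction is in Appendix B. It plays no part in the proof of Theorem 4.1.

## 5 Conclusion

We have derived the linear convergence of stochastic SAM from a single comparison with SGD (Section 3). The comparison recovers the known constants and gives a sharp condition on the radius (Section 4). We close with the limits of these results.

**Nonnegative losses.** If interpolation meant only $f_i(x^\star)=0$ and $\nabla f_i(x^\star)=0$, the theorem would fail already for SGD. Take $f_1=2x^2$ and $f_2=-x^2$, so that $\alpha=2$, $\beta=4$ and $\lambda=1$. With $\rho=0$ and $\eta^\star=1/4$, each step multiplies $x$ by $0$ or $3/2$ with equal probability, so $\mathbb Ef(x_t)=(9/8)^tf(x_0)$. Shin et al. rely on nonnegativity when they use $\|\nabla f_i\|^2\le2\beta f_i$.

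**Meaning of sharpness.** Theorem 4.2 concerns $B=1$ and large $\beta/\alpha$. It excludes any bound $\mathbb Ef(x_t)\le\gamma^tf(x_0)$ with $\gamma\le1$ that holds for all $t$. It does not assert divergence in the long run.

**Other aspects of SAM.** Like the original theorem, ours concerns the unnormalized update. We do not address the linear stability and test error results of Shin et al., which are separate from their convergence theorem.

## A Proof of Theorem 4.1

> **Step 1.** Bound the second moment of the mini-batch gradient.
>
> **Step 2.** Insert this bound into the triangle inequality (3).
>
> **Step 3.** Read off the rate from (2).

We may assume $f\not\equiv0$. Condition on $x_t=x$, and write $G=\nabla f(x)$, $g=g_t(x)$, $h=g_t(x+\rho g)$ and $\kappa=\kappa_B$.

**Step 1.** Since $f_i\ge0$, inequality (2) with $\varphi=f_i$, $L=\beta$ and $v=\nabla f_i(x)$ gives $\|\nabla f_i(x)\|^2\le2\beta f_i(x)$. By Jensen's inequality and (A3),

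$$
\|G\|^2\le\frac1n\sum_i\|\nabla f_i(x)\|^2\le2\beta f(x)\le\frac{2\beta}{\alpha}\|G\|^2.
$$

Taken at any point where $f>0$, this shows $\alpha\le2\beta$, so $\frac12\le\kappa\le\frac\beta\alpha$. We have $\mathbb Eg=G$, and averaging $B$ draws, with or without replacement, divides the variance by at least $B$. Thus

$$
\mathbb E\|g\|^2\le\|G\|^2+\frac1B\Big(\frac{2\beta}{\alpha}-1\Big)\|G\|^2=2\kappa\|G\|^2. \tag{4}
$$

**Step 2.** Put $s=\lambda\eta$. Since $\mathbb E\|G-sg\|^2=(1-2s)\|G\|^2+s^2\,\mathbb E\|g\|^2$, inequalities (3) and (4) give

$$
\|G-sh\|_{L^2}\le(a+\varepsilon)\|G\|,\qquad a=\sqrt{1-2s+2\kappa s^2},\quad\varepsilon=s\beta\rho\sqrt{2\kappa}.
$$

By the definition of $\delta$, we have $a^2+2\varepsilon=1-2s\delta\le1$. Hence $2a+\varepsilon\le1+a^2+2\varepsilon\le2$, and

$$
(a+\varepsilon)^2=a^2+\varepsilon(2a+\varepsilon)\le a^2+2\varepsilon=1-2s\delta.
$$

**Step 3.** Apply (2) with $\varphi=f$, $L=\lambda$ and $v=sh$. By Step 2 and (A3),

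$$
\mathbb E[f(x_{t+1})\mid x_t=x]\le f(x)-\eta\delta\|G\|^2\le(1-\alpha\eta\delta)f(x).
$$

The factor $1-\alpha\eta\delta$ is nonnegative, because this holds for every $x$, with $f\ge0$ and $f\not\equiv0$. Iterating proves (a).

For (b), put $\theta=1-(\kappa+\frac12)\beta\rho$. The hypothesis on $\rho$ and the bound $\kappa\le\beta/\alpha$ give $\theta\ge0$. Since $\sqrt{2\kappa}\le\kappa+\frac12$ and $\lambda\eta_B^\star\kappa\le\theta/2$, we have $\delta\ge\theta/2$, and (b) follows from (a). ∎

## B Proof of Theorem 4.2

We add opposite bumps to a flat quadratic, so that the ascent step reverses the mean gradient.

Let $w:\mathbb R\to\mathbb R$ be the odd function given on $[0,\infty)$ by

$$
w(z)=\begin{cases}z-z^2/2,&0\le z\le1,\\ (1+\cos(z-1))/4,&1\le z\le1+\pi,\\ 0,&z\ge1+\pi.\end{cases}
$$

Its derivative is $1$-Lipschitz, $|w|\le\frac12$, and $w$ vanishes outside $[-5,5]$. For $N\ge1$, define

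$$
f_\pm(x)=\frac{x^2}{2N^2}\pm w(x-N-5),\qquad\text{so that}\qquad f(x)=\frac{x^2}{2N^2}.
$$

Wherever the bump is nonzero we have $x\ge N$, so the quadratic term is at least $\frac12$. Both losses are therefore nonnegative, and both vanish at $0$. Assumptions (A1)–(A4) hold with $\beta=1+N^{-2}$, $\lambda=N^{-2}$ and $\alpha=2N^{-2}$. The prescribed radius is $\rho=c/(\beta\sqrt{N^2+1})$, so $N\rho\to c$ as $N\to\infty$.

Fix $z\in(0,1)$ with $c(1-z)>1$, and let $x_0=N+5+z$. The full gradient at $x_0$ is $G=x_0/N^2$, and the two stochastic gradients are $g_\pm=G\pm(1-z)$. These stay bounded while $\rho\to0$. For large $N$, both points $x_0+\rho g_\pm$ therefore lie in $(N+5,N+6)$, where $f_\pm''=N^{-2}\mp1$. The SAM gradients are then $h_\pm=(1+\rho N^{-2}\mp\rho)\,g_\pm$, and

$$
N\cdot\frac{h_++h_-}{2}=(1+\rho N^{-2})\,NG-N\rho\,(1-z)\ \longrightarrow\ 1-c(1-z)<0.
$$

Choose $N$ large enough that this mean is negative. Then $\mathbb Ex_1>x_0>0$ for every $\eta>0$, and Jensen's inequality gives $\mathbb Ef(x_1)\ge f(\mathbb Ex_1)>f(x_0)$. ∎
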